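# Energy Cost Minimization for Internet Data Centers with Power Outages: Guarantees Independent of the Price Range

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiang, Yu and Cao proposed a Lyapunov algorithm for $N$ data centers in microgrids that suffer power outages. Its cost gap is proportional to the range of marginal energy prices divided by the battery capacity. We replace the price range by the savings that the batteries can produce. We assume i.i.d. states, integrable costs and lossless batteries. Each site must be able to run with its battery idle, and each grid must be available with positive probability. Costs may be nonconvex and prices unbounded. For one battery with capacity $B$ and rate limits $c,d$, an algorithm that knows no statistics loses, in the long run, at most a fraction $q/2+q^{3/2}$ of the savings of unlimited storage, where $q=(c+d)/B$. The constant $1/2$ is optimal. For $N$ coupled batteries with unit rates and $B\ge5(N+1)\sqrt{\ln(N+1)}$, the fraction lost is at most $10\sqrt N\ln(N+1)/B$. This is optimal up to a factor $O(\ln(N+1))$.

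**Keywords** Internet data centers · Smart microgrid · Energy storage · Power outages · Nonconvex costs

## 1 Introduction

A data center in a microgrid can draw on wind power, diesel generators, a battery and the main grid. An operator with several sites can also move workload between them. Batteries are expensive, so the operator needs to know how much of the benefit of storage a given capacity delivers.

Jiang, Yu and Cao [1, Theorem 2] studied this question in the presence of power outages, building on Lyapunov optimization [2, 3]. Let battery $i$ have usable capacity $B_i>c_i+d_i$, where $c_i$ and $d_i$ limit its charge and discharge per slot. For i.i.d. states, their bound on the excess over the optimal average cost is, at the best parameter value,

$$
\Gamma=\frac12\sum_{i=1}^N\max\{c_i,d_i\}^2\cdot\max_j\frac{\theta_j^{\max}-\theta_j^{\min}}{B_j-c_j-d_j}.\tag{1}
$$

Here $[\theta_j^{\min},\theta_j^{\max}]$ contains all grid prices and marginal diesel costs at site $j$.

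Outages expose two weaknesses of this result. First, an expensive generator or a price spike enters (1) at full size, however rarely it matters. The algorithm itself can then lose all the savings from storage. Second, the argument needs bounded marginal costs. The model allows generators with fixed running costs, and with these the algorithm can discharge an empty battery. Section 4.3 gives an example of each.

Related work falls into three groups.

- *Additive bounds.* Qin et al. [4] optimize bounds like (1) for storage networks with convex costs and bounded subgradients. Kanoria and Qian [5] give additive guarantees for networks of finite buffers. Faster decay in the capacity is known under regularity conditions on the instance [6, 7].
- *Worst-case and finite-horizon bounds.* The competitive ratios in [8, 9] depend on price bounds. Recent regret bounds cover scalar storage with decay [10] and unit trades at bounded prices [11].
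- *Relative bounds.* These are known for unit trades [12] and for unit moves in closed networks [13].

We know of no earlier relative guarantee for coupled batteries with real-valued moves and arbitrary nonconvex costs. The difficulty is that carrying out part of a planned move can be much worse than doing nothing. Moves must therefore be accepted or rejected whole.

The closest technique is that of Smirnov and Vershynin [14]. They use a Metropolis rule to keep a *symmetric* random walk in a cube while discarding few steps. Battery moves have mean zero, but their reverses may never be offered. We construct a nonreversible rule for this case from the derivative identity for box splines [15]. Two other ingredients are borrowed. Accepting every proposal with the same probability comes from online contention resolution [16, 17]. Solving a sampled problem and executing only the current request's part appears in [18, 19].

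Under the assumptions of Sect. 2.4, our contributions are as follows.

- We give a feasible algorithm that needs neither statistics nor price bounds. Its *sitewise* mode has gap at most $\sum_i\varepsilon_is_i$. Here $s_i$ bounds the savings from battery $i$ at fixed routing, and $\varepsilon_i\sim(c_i+d_i)/(2B_i)$ as $B_i\to\infty$. When marginal costs are bounded, this gap is at most $(1+o(1))\Gamma$ as the capacities grow. It can be smaller than $\Gamma$ by any factor.
- Its *joint* mode obtains a fraction $1-\varepsilon$ of the savings of unlimited storage, where $\varepsilon$ depends only on $N$, the rates and the capacities. For unit rates and $B\ge5(N+1)\sqrt{\ln(N+1)}$, we have $\varepsilon\le10\sqrt N\ln(N+1)/B$.
- We prove lower bounds within the same model, valid even when the distribution is known. They match the leading constant for one battery and the factor $\sqrt N$ for many.

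Section 2 presents the model and Sect. 3 the algorithm. Section 4 contains the guarantees, lower bounds and examples. Section 5 concludes.

## 2 System Model

We use the model of [1]. Slots have unit length, and battery levels are measured from their minimum.

### 2.1 Models Related to Internet Data Centers

The total workload $R(t)$ is split into shares $\lambda_i\ge0$ with $\sum_i\lambda_i=R(t)$. Site $i$ runs $m_i\in\{0,\dots,M_i\}$ servers of rate $\mu_i$. Its delay constraint and energy consumption are

$$
m_i\mu_i-\lambda_i\ge\frac1{D_i^{\max}-1/\mu_i},\qquad P_i=\gamma_im_i+\varphi_i\lambda_i/\mu_i,\tag{2}
$$

where $D_i^{\max}>1/\mu_i$ and $\gamma_i,\varphi_i\ge0$.

### 2.2 Models Related to Smart Microgrids and Main Grids

Each diesel generator is either off or runs in one of finitely many compact output intervals. On each interval its cost is nonnegative and affine, with a slope $H$ and an intercept $\alpha$.

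At site $i$, let $G_i^a$ be the diesel output, $G_i^r$ the wind energy, $u_i$ the net purchase from the grid, and $x_i\in[-d_i,c_i]$ the battery *move*. We take $c_i,d_i,B_i>0$. Energy balance requires

$$
G_i^a+G_i^r+u_i=P_i+x_i.\tag{3}
$$

During an outage at site $i$ we have $u_i=0$. Otherwise the line capacity does not bind, as in [1]. All our results also hold if free curtailment is added to (3). The battery level satisfies

$$
E_i(t+1)=E_i(t)+x_i(t),\qquad 0\le E_i(t)\le B_i.\tag{4}
$$

### 2.3 Energy Cost Model

Let $S_i$ and $W_i$ be the buying and selling prices, $K_i$ the diesel cost, and $\rho_i\ge0$ the charge for using the battery. The cost of a slot is $C=\sum_iC_i$, where

$$
C_i=S_iu_i^+-W_iu_i^-+K_i+\rho_i\mathbf 1\{x_i\ne0\}.
$$

The state $\omega(t)$ lists the prices, workload, wind and outages. It is observed at the start of slot $t$. Let $\mathcal A(\omega)$ be the compact set of decisions satisfying all constraints except (4), and let $x(a)\in\mathbb R^N$ be the move made by decision $a$.

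### 2.4 Some Discussions About Models

We assume the following throughout.

- **(A1)** The states are i.i.d., $\mathcal A(\omega)$ is nonempty, and $\bar C(\omega)=\sum_i\sup_{a\in\mathcal A(\omega)}|C_i(a,\omega)|$ has finite mean.
- **(A2)** In any decision from $\mathcal A(\omega)$, any site can change to $x_i=0$ by adjusting its own variables, with the workload shares unchanged.
- **(A3)** Each main grid is available with positive probability.

Bounded wind and prices with finite means give the integrability in (A1). Assumption (A2) is automatic at a connected site. During an outage it says that the site can balance its load without the battery, which the proof of [1, Lemma 1] also uses. Assumption (A3) is not stated in [1, Theorem 2]. It excludes only permanent outages.

Let $C^0(\omega)$ be the least total cost with all batteries idle. Let $C_i^0(a,\omega)$ be the least cost of site $i$ with its battery idle and the workload shares of $a$. All optimizers below are chosen by fixed Borel rules.

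## 3 Problem Formulation and Algorithm Design

The problem is to find a causal policy for

$$
\text{(P1)}\quad y^*=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\,C(t)\quad\text{s.t. } a(t)\in\mathcal A(\omega(t))\text{ and (4)}.
$$

Without batteries the optimal cost is $y^0=\mathbb E\,C^0(\omega)$.

### 3.1 Relaxed Problem

A *rule* chooses $a\in\mathcal A(\omega)$ as a randomized function of one state. The relaxation for unlimited storage, also used in [1], is

$$
\text{(P2)}\quad y^{\rm rel}=\inf\{\mathbb E\,C(a,\omega):\ \mathbb E\,x(a)=0\}.
$$

Thus $y^0-y^{\rm rel}$ is the saving from unlimited storage. For a single battery we define

$$
s_i=\inf_{\theta\in\mathbb R}\ \mathbb E\sup_{a\in\mathcal A(\omega)}\big[C_i^0(a,\omega)-C_i(a,\omega)+\theta x_i(a)\big].\tag{5}
$$

Every rule with $\mathbb E\,x_i=0$ satisfies $\mathbb E[C_i^0-C_i]\le s_i$.

The algorithm solves a sampled version of P2. Given states $\omega^1,\dots,\omega^n$, it is

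$$
\text{(P3)}\quad\min\ \frac1n\sum_{j=1}^nC(a^j,\omega^j)\quad\text{s.t. } a^j\in\mathcal A(\omega^j),\quad\sum_{j=1}^nx(a^j)=0.
$$

This problem is feasible by (A2). Let $y_n$ be its expected value for i.i.d. states.

**Lemma 1** *We have $y^{\rm rel}\le y^*$ and $y_n\to y^{\rm rel}$.*

*Proof* A connected site can make any move by adjusting its grid trade. By (A2) and (A3), every sufficiently small vector is therefore the mean move of some rule.

Take a feasible policy and a uniformly random slot among the first $T$. Its state and decision define a rule whose mean move is $O(1/T)$, by (4). Mixing in another rule with weight $O(1/T)$ makes the mean move zero and changes the cost by $O(1/T)$. Hence $y^{\rm rel}\le y^*$.

A uniformly random component $(\omega^J,a^J)$ of the solution of P3 defines a rule with mean move zero. So $y_n\ge y^{\rm rel}$.

Conversely, fix $\eta\in(0,1)$ and a rule with mean move zero and cost at most $y^{\rm rel}+\eta$. Apply it independently to the first $\lfloor(1-\eta)n\rfloor$ states. The total move is $o(n)$ in probability. With probability tending to one, each grid is available in linearly many of the remaining states, and these can cancel the total move exactly. If they cannot, idle in all states. The averages $n^{-1}\sum_j\bar C(\omega^j)$ are uniformly integrable, so

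$$
\limsup_n y_n\le(1-\eta)(y^{\rm rel}+\eta)+\eta\,\mathbb E\bar C .
$$

Let $\eta\to0$. ∎

### 3.2 Proposed Operation Algorithm

The design has three steps:

- place the current state among past states and solve P3, which gives moves with sum zero;
- split these moves into small balanced groups;
- accept or reject the current move so that a fixed distribution of battery levels is preserved exactly.

Let $Q\subset\mathbb R^D$ be the box of feasible levels. We use $D=1$ for a single battery and $D=N$ for all batteries together.

**Circuits.** A nonempty family of moves $(x^j)_{j\in I}$ is a *circuit* if some combination with positive weights is zero and no nonempty proper subfamily has this property. By Carathéodory's theorem, $|I|\le D+1$.

If $x^1+\dots+x^n=0$, there are circuits $I$ and nonnegative weights $p^I$, supported on $I$, such that

$$
\sum_jp_j^Ix^j=0\ \text{ for each }I,\qquad\sum_Ip_j^I=1\ \text{ for each }j.\tag{6}
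$$

To find them, start with the all-ones weight vector and take a circuit in its support. Subtract the largest multiple of that circuit's weights that leaves the vector nonnegative. The remainder still balances the moves and has smaller support, so at most $n$ repetitions suffice.

**Filters.** Let $U_l$ be independent and uniform on $[-\frac12,\frac12]$. For a circuit $I$, put

$$
\mathcal Z_I=\Big\{\sum_{l\in I}w_lx^l:\ |w_l|\le\tfrac12\Big\},\qquad\zeta_j=\sum_{l\in I\setminus\{j\}}U_lx^l .
$$

A *filter with loss $\varepsilon$* consists of a positive probability density $\pi$ on $Q$ and a function $g_I\ge0$ for every circuit of moves within the rate limits. We require:

- **(F1)** $\int g_I=1-\varepsilon$;
- **(F2)** $g_I(z)=0$ unless $z+\mathcal Z_I\subset Q$;
- **(F3)** $f_j^I(e):=\mathbb E\,g_I(e+x^j/2-\zeta_j)\le\pi(e)$ for all $e\in Q$ and $j\in I$.

The density $\pi$ is the same for every circuit. This is why no statistics are needed.

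**Acceptance test.** The inputs are moves with sum zero, an index $J$ and a level $e\in Q$. Form the decomposition (6) without using $J$ or $e$. Choose a circuit $I$ with probability $p_J^I$, and accept $x^J$ with probability $f_J^I(e)/\pi(e)$.

The joint mode uses one filter in dimension $N$. The sitewise mode uses a one-dimensional filter at each site, and $\pi$ then denotes the product of their densities. Fix integers $n_k\to\infty$ with $1\le n_k\le(k+1)/2$. They may grow arbitrarily slowly.

---

**Algorithm 1: Operation in frame $k=1,2,\dots$**

1. Draw a target level from $\pi$, independently of everything else.
2. For $\lceil\sqrt k\rceil$ *steering* slots, move each connected battery toward its target as fast as possible. Keep the other batteries idle.
3. If the target has not been reached, keep all batteries idle for $k$ slots. Otherwise, in each *operating* slot $\ell=1,\dots,k$:
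   - Take the $\ell$-th block of $n_k-1$ consecutive states from the record $\omega(0),\omega(1),\dots$.
   - Insert the current state at a uniformly random position $J\in\{1,\dots,n_k\}$ and solve P3.
   - *Joint mode:* test $x(a^J)$. Execute $a^J$ if it is accepted, and a decision attaining $C^0$ otherwise.
   - *Sitewise mode:* use the workload shares of $a^J$. Site $i$ tests $x_i(a^J)$ using the list $(x_i(a^j))_j$. It executes its part of $a^J$ if the move is accepted, and a decision attaining $C_i^0$ otherwise.

---

The required record exists, because at least $k(k-1)/2\ge(n_k-1)k$ slots precede frame $k$.

### 3.3 Solution

Problem P3 is a mixed-integer linear program. It consists of $n_k$ copies of the one-slot constraints joined by $N$ equations. The decomposition (6) can be found by linear programming.

All our filters come from one recipe. Suppose that a function $\psi\ge0$, which may depend on the circuit, satisfies

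$$
\mathbb E\,\psi(e-\zeta_j)\le\pi(e)\qquad(e\in Q,\ j\in I).\tag{7}
$$

Then

$$
g_I(z)=\mathbf 1\{z+\mathcal Z_I\subset Q\}\,\min_{j\in I}\psi(z-x^j/2)\tag{8}
$$

satisfies (F2) and (F3). If its integral is at least $1-\varepsilon$, scaling it down gives (F1).

The test requires integrals of dimension at most $D$. In the sitewise mode these are one-dimensional integrals of piecewise linear functions.

## 4 Analysis and Examples

### 4.1 Analysis

We first show that the test preserves $\pi$. We then construct filters with small loss.

**Lemma 2** *Fix a filter with loss $\varepsilon$ and moves $x^1,\dots,x^n$ with sum zero.*

1. *An accepted move leaves the level in $Q$.*
2. *If the level has density $\pi$ and is independent of $J$, the acceptance probability given $J$ is $1-\varepsilon$.*
3. *If in addition $J$ is uniform, the next level has density $\pi$.*

*Proof*

1. If $f_j^I(e)>0$, then $e=z+\zeta_j-x^j/2$ for some value of $\zeta_j$ and some $z$ with $g_I(z)>0$. Both $e$ and $e+x^j$ then lie in $z+\mathcal Z_I\subset Q$.

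2. By the same argument, $f_j^I$ vanishes outside $Q$. The acceptance probability given $J=j$ and $I$ is therefore $\int f_j^I=\int g_I=1-\varepsilon$.

3. Let $F$ be smooth with compact support. The expected change of $F$ in one test is
$$
\frac1n\sum_I\sum_{j\in I}p_j^I\int f_j^I(e)\,[F(e+x^j)-F(e)]\,de .
$$
Put $\zeta=\sum_{l\in I}U_lx^l$. By a change of variables and the fundamental theorem of calculus, the integral equals
$$
\int g_I(z)\,\mathbb E\big[F(z+\zeta_j+\tfrac12x^j)-F(z+\zeta_j-\tfrac12x^j)\big]dz
=x^j\cdot\int g_I(z)\,\mathbb E\nabla F(z+\zeta)\,dz .
$$
The last integral does not depend on $j$. By (6), every circuit contributes zero. ∎

**Lemma 3** *Consider one battery with capacity $B$ and rates $c,d$, and put $q=(c+d)/B$. There is a filter with loss $\min\{1,\ q,\ q/2+q^{3/2}\}$.*

*Proof* Loss $1$ is attained by $g_I=0$, so assume $q<1$. Put $L=c+d$. A circuit is either a single zero move or a pair $(a,-b)$ with $0<a\le c$ and $0<b\le d$. For a zero move take $g_I=\pi$ before scaling. For a pair, $\mathcal Z_I$ is a centered interval of length $a+b\le L$.

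The constant choice $\pi=\psi=1/B$ gives $\int g_I\ge1-q$.

For the last bound put $r=\sqrt q$ and $w=rB$, so that $L\le w\le(B+L)/2$. Define

$$
h(e)=\min\Big\{1,\ \frac{e+L/2}{w},\ \frac{B+L/2-e}{w}\Big\}\quad\text{on }[-L/2,\,B+L/2],
$$

and $h=0$ elsewhere. Its integral over $[0,B]$ is

$$
Z=B-(w-L/2)^2/w=B(1-r+r^2-r^3/4).
$$

Take $\psi=h/Z$, and let $\pi$ be its restriction to $[0,B]$. The function $h$ is concave on $[-L/2,B+L/2]$, while $\zeta_j$ is centered and $|\zeta_j|\le L/2$. Jensen's inequality gives (7).

By (8), $Z\int g_I$ is the integral of $\min\{h(t),h(t+\frac{a+b}2)\}$ over those $t$ for which both arguments lie in $[b/2,B-a/2]$. Each superlevel set of $h$ in this range is an interval. Requiring it to contain both arguments removes a length of at most $(a+b)/2$. Integrating over the levels in $(0,1)$ gives

$$
Z\int g_I\ \ge\ \int_{b/2}^{B-a/2}h-\frac L2 .
$$

The two omitted end pieces of $[0,B]$ contribute at most

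$$
\frac1w\Big(\frac{a^2+b^2}8+\frac{(a+b)L}4\Big)\le\frac{3L^2}{8w}
$$

to $Z$. Therefore

$$
1-\int g_I\le\frac{r^2}2\cdot\frac{1+3r/4}{1-r+r^2-r^3/4}\le\frac{r^2}2(1+2r)=\frac q2+q^{3/2}.
$$

The second inequality holds because, for $0\le r\le1$,

$$
(1+2r)(1-r+r^2-\tfrac14r^3)-(1+\tfrac34r)=r\big[(\tfrac12-r)^2+\tfrac34r^2-\tfrac12r^3\big]\ge0.\qquad∎
$$

**Lemma 4** *Let $\delta=\max_i\max\{c_i,d_i\}/B_i$ and $\Lambda=\ln(N+1)$. In dimension $N$ there is a filter with loss $\min\{1,N(N+1)\delta\}$. If*

$$
5(N+1)\sqrt\Lambda\,\delta\le1,\tag{9}
$$

*there is also a filter with loss $\min\{1,10\sqrt N\Lambda\delta\}$.*

*Proof* Translate and rescale so that $Q=[-\frac12,\frac12]^N$. Every move then has $\|x\|_\infty\le\delta$. Put $\eta=(N+1)\delta$. If $\eta<1$, then $z+\mathcal Z_I\subset Q$ for all $z\in Q'=(1-\eta)Q$. The choice $\pi=\psi=1$ gives $\int g_I\ge(1-\eta)^N\ge1-N\eta$. This proves the first claim.

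Now assume (9). Put $\sigma=1/(5\sqrt\Lambda)$ and $\beta=\sqrt N\delta/\sigma$. Then

$$
\eta\le\sigma<\tfrac14,\qquad\|x^j\|_2\le\beta\sigma,\qquad|I|\beta^2\le1,\qquad\beta\le\tfrac12 .
$$

Write $\phi_\Sigma$ for the centered Gaussian density with covariance $\Sigma$. On $Q$ take $\pi=\phi_{\sigma^2\mathrm{Id}}/Z$, where

$$
Z=\int_Q\phi_{\sigma^2\mathrm{Id}}\ge1-Ne^{-1/(8\sigma^2)}\ge1-N(N+1)^{-3}\ge\tfrac78 .
$$

For $\psi$ we use a narrower Gaussian, which offsets the averaging in (7). Set

$$
\bar v=\frac{\beta^2}{10},\qquad\tau=\frac1{12(1-\bar v)}\le\frac1{11},\qquad\Sigma=\sigma^2\mathrm{Id}-\tau\sum_{l\in I}x^l(x^l)^{\mathsf T},\qquad\psi=\frac{e^{-\beta^2/10}}Z\phi_\Sigma .
$$

Note that $\frac{10}{11}\sigma^2\mathrm{Id}\preceq\Sigma\preceq\sigma^2\mathrm{Id}$.

**Step 1: averaging over one segment.** Let $A\succeq\Sigma$, let $x$ be a move in the circuit, and let $U$ be uniform on $[-\frac12,\frac12]$. We claim that, for every $z$,

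$$
\mathbb E\,\phi_A(z-Ux)\le e^{\bar v^2}\phi_{A+\tau xx^{\mathsf T}}(z).\tag{10}
$$

Put $v=x^{\mathsf T}A^{-1}x/12\le\bar v$ and $b=x^{\mathsf T}A^{-1}z$. The left side equals $\phi_A(z)\,\mathbb E[e^{-6vU^2}\cosh(bU)]$. The two factors inside the expectation are monotone in $|U|$ in opposite directions. Chebyshev's association inequality gives

$$
\mathbb E[e^{-6vU^2}\cosh(bU)]\le\Big(1-\frac v2+\frac{9v^2}{40}\Big)\mathbb E\cosh(bU)\le\exp\Big(-\frac v2+\frac{9v^2}{40}+\frac{b^2}{24}\Big).
$$

The rank-one formulas for the inverse and the determinant give

$$
\frac{\phi_{A+\tau xx^{\mathsf T}}(z)}{\phi_A(z)}
=\Big(1+\frac v{1-\bar v}\Big)^{-1/2}\exp\frac{b^2}{24(1-\bar v+v)}
\ge\exp\Big(-\frac v{2(1-\bar v)}+\frac{b^2}{24}\Big).
$$

Since $v\le\bar v\le1/40$, we have $\frac{9v^2}{40}+\frac{v\bar v}{2(1-\bar v)}\le\bar v^2$. This proves (10).

**Step 2: condition (7).** Apply (10) successively to the moves other than $x^j$. This yields

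$$
\mathbb E\,\phi_\Sigma(z-\zeta_j)\le e^{|I|\bar v^2}\phi_{\sigma^2\mathrm{Id}-\tau x^j(x^j)^{\mathsf T}}(z)
\le\frac{e^{\beta^2/100}}{\sqrt{1-\beta^2/11}}\,\phi_{\sigma^2\mathrm{Id}}(z)
\le e^{\beta^2/10}\phi_{\sigma^2\mathrm{Id}}(z),
$$

which gives (7).

**Step 3: the integral of $g_I$.** Let $G$ have density $\phi_\Sigma$, and put $\xi_j=(x^j)^{\mathsf T}\Sigma^{-1}G$. Each $\xi_j$ is a centered Gaussian with variance at most $1.1\beta^2$. Hence

$$
\mathbb E\max_j|\xi_j|\le\beta\sqrt{2.2\ln(2|I|)}\le2.1\beta\sqrt\Lambda .
$$

Moreover,

$$
\frac{\phi_\Sigma(G-x^j/2)}{\phi_\Sigma(G)}=\exp\Big(\frac{\xi_j}2-\frac{\operatorname{Var}\xi_j}8\Big)\ge1-\frac{|\xi_j|}2-0.14\beta^2 .
$$

Anderson's inequality [20] says that decreasing the covariance of a centered Gaussian cannot decrease the probability of a symmetric convex set. The set $Q\setminus Q'$ is covered by $2N$ slabs of width $\eta/2$. Thus

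$$
\mathbb P(G\in Q')\ge\int_{Q'}\phi_{\sigma^2\mathrm{Id}}\ge Z-\frac{N\eta}{\sigma\sqrt{2\pi}}e^{-(1-\eta)^2/(8\sigma^2)}\ge Z-0.4\beta .
$$

The last step uses $(1-\eta)^2/(8\sigma^2)\ge\frac32\Lambda$. Inserting these estimates in (8) gives

$$
1-\int g_I\le\frac{\beta^2}{10}+\frac87\big(0.4\beta+1.05\beta\sqrt\Lambda+0.14\beta^2\big)\le0.59\beta+1.2\beta\sqrt\Lambda .
$$

Since $\Lambda\ge\ln2$, this is at most $2\beta\sqrt\Lambda=10\sqrt N\Lambda\delta$. ∎

We can now state the main result. Put

$$
q_i=\frac{c_i+d_i}{B_i},\qquad\varepsilon_i=\min\Big\{1,\ q_i,\ \frac{q_i}2+q_i^{3/2}\Big\}.
$$

Let $\varepsilon$ be the smallest applicable number among

$$
1,\qquad N(N+1)\delta,\qquad\varepsilon_1\ \ (\text{if }N=1),\qquad10\sqrt N\ln(N+1)\,\delta\ \ (\text{if (9) holds}).
$$

**Theorem 1** *Assume (A1)–(A3), with arbitrary initial levels $E_i(0)\in[0,B_i]$. Algorithm 1, run with the filters of Lemmas 3 and 4, has the following properties.*

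1. *In both modes all decisions are feasible for P1. They use neither the state distribution nor any bound on prices.*
2. *In the sitewise mode,*
$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,C(t)\le y^{\rm rel}+\sum_i\varepsilon_is_i\le y^*+\sum_i\varepsilon_is_i .
$$
3. *In the joint mode,*
$$
\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,C(t)=y^{\rm rel}+\varepsilon\,(y^0-y^{\rm rel})\le y^*+\varepsilon\,(y^0-y^*).
$$

*Proof*

1. Steering and idling keep the levels feasible. So do accepted moves, by Lemma 2. Once the workload shares are fixed, the other constraints separate by site. The decisions used after a rejection are therefore feasible by (A2). The filters depend only on rates, capacities and the proposed moves.

2. Fix frame $k$. Consider a *reference run* that starts its $k$ operating slots at the target, whether or not steering succeeded. It uses the same states and random choices as the algorithm.

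   The past blocks and current states used in these slots have distinct, deterministic time indices. Hence the list of states in each slot is i.i.d. It is independent of $J$, and the pair is independent of the reference level at the start of that slot. By induction and Lemma 2, the reference level of battery $i$ has the density of its filter in every operating slot.

   Given the list and $J$, site $i$ therefore rejects with probability exactly $\varepsilon_i$. The expected cost of a reference slot is
$$
y_{n_k}+\sum_i\varepsilon_i\,\mathbb E\big[C_i^0(a^J,\omega^J)-C_i(a^J,\omega^J)\big]\le y_{n_k}+\sum_i\varepsilon_is_i .
$$
   The inequality follows from (5), because $\mathbb E\,x(a^J)=0$.

   Steering succeeds if each grid $i$ is available in at least $\lceil B_i/\min\{c_i,d_i\}\rceil$ steering slots. By (A3), its failure probability $\nu_k$ tends to zero. Failure is independent of the states in the following $k$ slots. In each of these slots, the actual and reference expected costs thus differ by at most $2\nu_k\,\mathbb E\bar C$.

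   Steering slots have density zero, and their expected absolute cost is at most $\mathbb E\bar C$. Averaging over time and applying Lemma 1 proves the claim.

3. The same induction shows that the reference level vector has density $\pi$. Given the list and $J$, the whole move is rejected with probability $\varepsilon$. A reference slot therefore has expected cost exactly $(1-\varepsilon)y_{n_k}+\varepsilon y^0$. The rest follows as in part 2. ∎

The next statement relates part 2 to the bound (1).

**Corollary 1**

1. *Let $o_i$ be the outage probability at site $i$, and $K_i^{\max}$ its largest diesel cost per slot. Then*
$$
s_i\le\max\{c_i,d_i\}\,\mathbb E\max\{|S_i|,|W_i|\}+o_iK_i^{\max}.
$$
2. *Suppose that all $q_i<1$, and that marginal costs are bounded in the sense that every decision satisfies $C_i^0-C_i\le\theta_i^{\max}x_i^--\theta_i^{\min}x_i^+$. Then*
$$
\sum_i\varepsilon_is_i\le\sum_i(1+2\sqrt{q_i})\frac{c_id_i(\theta_i^{\max}-\theta_i^{\min})}{2B_i}\le\Gamma\,\max_i\,(1-q_i)(1+2\sqrt{q_i}).
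$$

*Proof*

1. Take $\theta=0$ in (5). A connected site can replace its move by a grid trade, at an extra cost of at most $|x_i|\max\{|S_i|,|W_i|\}$. During an outage, $C_i^0\le K_i^{\max}$ and $C_i\ge0$.

2. Take $\theta=(d_i\theta_i^{\max}+c_i\theta_i^{\min})/(c_i+d_i)$ in (5). This gives $s_i\le c_id_i(\theta_i^{\max}-\theta_i^{\min})/(c_i+d_i)$. Multiply by $\varepsilon_i\le\frac12q_i(1+2\sqrt{q_i})$ and compare with (1). ∎

In part 1, prices enter through their means, and diesel costs are weighted by the outage probability. The hypothesis of part 2 is the property on which [1, Lemma 1] relies. The factor multiplying $\Gamma$ is always below $1.52$ and tends to $1$ as the capacities grow. So our bound can exceed (1) by a modest factor on extreme instances, but not to leading order.

### 4.2 Lower Bounds

The following bounds concern $y^*$, so they also apply to policies that know the distribution. Part 2 uses Hadamard matrices, the standard source of $\sqrt N$ lower bounds in discrepancy theory.

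**Theorem 2** *In each case below there is an instance satisfying (A1)–(A3), with $y^0>y^{\rm rel}$, for which the stated inequality holds.*

1. *For $N=1$ and any $c,d,B>0$, with $q=(c+d)/B$,*
$$
y^*-y^{\rm rel}\ge\frac q{2(1+q)}\,(y^0-y^{\rm rel}).
$$
2. *For any $N\ge4$, with $c_i=d_i=1$ and $B_i=B>0$,*
$$
y^*-y^{\rm rel}\ge\frac1{15}\min\Big\{1,\frac{\sqrt N}B\Big\}\,(y^0-y^{\rm rel}).
$$

*Proof* In (2) take $\gamma_i=0$, $\varphi_i=\mu_i=1$ and $D_i^{\max}=2$. Then $P_i=\lambda_i$, and the workload limit $M_i-1$ can be any nonnegative integer. All grids are always available and $W_i=0$.

**Part 1.** Put $L=c+d$. Take $S=1$, $\rho=0$, no generator, and constant workload $d$. The wind is $L$ with probability $d/L$ and zero otherwise. The surplus $\xi\in\{c,-d\}$ has mean zero and variance $cd$. A move $x$ costs $(x-\xi)^+$, so $y^{\rm rel}=0$ and $y^0=cd/L$.

The function $h(e)=(B+c-e)^2/(2(B+L))$ has slope in $[-1,0]$ on $[-d,B+c]$. Hence $(x-\xi)^+\ge h(E+\xi)-h(E+x)$. Since $\xi$ is independent of the current level,

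$$
\mathbb E\,C(t)\ge\frac{cd}{2(B+L)}+\mathbb E\,h(E(t))-\mathbb E\,h(E(t+1)).
$$

Summing over $t$ gives $y^*\ge cd/(2(B+L))$, which is the claim.

**Part 2: the instance.** Let $2k$ be the largest power of two not exceeding $N-2$, and put $m=2k-1$. Then $N\le2m+3\le5m$. Let $h^1,\dots,h^m$ be the nonconstant rows of the Sylvester–Hadamard matrix of order $2k$. Let $A_j$ be the set of $k$ coordinates where $h^j=1$, and let $\chi^j$ be its indicator vector. Then $h^l\cdot\chi^j=k\,\mathbf 1\{l=j\}$.

All buying prices equal $4$. The sites are as follows.

- There are $2k$ *ordinary* sites, with workload limit $1$, no generator and $\rho_i=1$.
- There are two *hubs*, with workload limit $k$ and $\rho_i=10k$. Each has a generator with output range $[0,k]$ and a flat running cost. This cost is $k$ at the cheap hub and $3k+\frac12$ at the expensive hub.
- Any remaining sites have workload limit $0$, no generator and $\rho_i=10k$.

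There are $2m$ equally likely states, with no wind except as listed.

- In state $(j,+)$ the workload is $k$, and each site in $A_j$ has wind $1$.
- In state $(j,-)$ the workload is $3k$. Each ordinary site outside $A_j$ has wind $1$, and the cheap hub has wind $k$.

Let $\hat C$ be $0$ in the states $(j,+)$ and $3k+\frac12$ in the states $(j,-)$. This cost is attainable with idle batteries. From now on, $x$, $E$ and sums over $i$ refer to ordinary sites only. Put $v=\hat C-C+2\sum_ix_i$.

**Moves are profitable only when nearly whole.** We claim that

$$
v\le\begin{cases}\max\{-\|x\|_1,\ -\|x-\chi^j\|_1\}&\text{in state }(j,+),\\[2pt]\max\{-\|x\|_1,\ \tfrac12-\|x+\chi^j\|_1\}&\text{in state }(j,-).\end{cases}\tag{11}
$$

If a battery at a non-ordinary site is used, then $v\le3k+\frac12-10k+4k\le-2k\le-\|x\|_1$. Otherwise let $Y$ be the total energy bought. The cost $C$ is at least $4Y+\|x\|_1$ plus the generator costs.

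*Case 1: state $(j,+)$, no generator on.* Total wind equals total workload, so $Y\ge(\sum_ix_i)^+$. Hence $v\le-\|x\|_1$.

*Case 2: state $(j,+)$, some generator on.* Generation costs at least $k$, and $Y\ge\sum_{i\notin A_j}x_i^+$. Hence

$$
v\le\sum_{i\in A_j}(-1-|x_i|+2x_i)+\sum_{i\notin A_j}(-|x_i|+2x_i-4x_i^+)\le-\|x-\chi^j\|_1 .
$$

*Case 3: state $(j,-)$, expensive generator on.* Generation costs at least $\hat C$. The ordinary sites carry workload at least $k$ and have wind $k$. So $Y\ge(\sum_ix_i)^+$ and $v\le-\|x\|_1$.

*Case 4: state $(j,-)$, expensive generator off.* The cheap hub carries workload at most $k$. The sites in $A_j$ and the expensive hub must therefore buy at least $\sum_{i\in A_j}(1+x_i)+\sum_{i\notin A_j}(1-\lambda_i)$. A site $i\notin A_j$ buys at least $(\lambda_i-1+x_i)^+$. Thus $Y\ge\sum_{i\in A_j}(1+x_i)+\sum_{i\notin A_j}x_i^+$, and

$$
v\le\tfrac12+\sum_{i\in A_j}(-1-|x_i|-2x_i)-\sum_{i\notin A_j}|x_i|\le\tfrac12-\|x+\chi^j\|_1 .
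$$

This proves (11). Taking $x=0$ shows that $C^0=\hat C$, so $y^0=\frac32k+\frac14$.

Consider the rule that makes the move $\pm\chi^j$ in state $(j,\pm)$. Its mean move is zero. It costs $2k$ in the plus states, using the cheap hub, and $k$ in the minus states. Therefore $y^0-y^{\rm rel}\ge\frac14$.

**The effect of finite capacity.** Put $z_j=h^j\cdot E/k$. The move $\chi^j$ raises $z_j$ by one and leaves the other $z_l$ unchanged. By orthogonality,

$$
\sum_jz_j^2\le\frac{2k}{k^2}\Big\|E-\frac B2\mathbf 1\Big\|_2^2\le B^2 .
$$

So at least $3m/4$ indices satisfy $|z_j|\le b:=2B/\sqrt m$.

Let $F$ be a function whose derivative is $\frac12-\frac z{2(b+1)}$ clipped to $[0,1]$. It is concave, nondecreasing and $1$-Lipschitz. Put $\Phi(E)=\frac12\sum_jF(z_j)$. Since $m\le2k$, the function $\Phi$ is $1$-Lipschitz in the $\ell_1$ norm. By (11),

$$
v+\Phi(E+x)-\Phi(E)\le\begin{cases}\frac12[F(z_j+1)-F(z_j)]&\text{in state }(j,+),\\[2pt]\frac12[1+F(z_j-1)-F(z_j)]&\text{in state }(j,-).\end{cases}
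$$

The second difference of $F$ is nonpositive everywhere and equals $-1/(2(b+1))$ on $[-b,b]$. Averaging over the state gives

$$
\mathbb E\big[v+\Phi(E+x)-\Phi(E)\ \big|\ E\big]\le\frac14\Big(1-\frac3{8(b+1)}\Big).
$$

The terms $\Phi(E+x)-\Phi(E)$ and $2\sum_ix_i$ telescope over time. The right side therefore bounds $y^0-y^*$. Together with $y^0-y^{\rm rel}\ge\frac14$, this gives

$$
\frac{y^*-y^{\rm rel}}{y^0-y^{\rm rel}}\ge\frac3{8(b+1)}\ge\frac3{8(1+2\sqrt5\,B/\sqrt N)}\ge\frac1{15}\min\Big\{1,\frac{\sqrt N}B\Big\}.\qquad∎
$$

The two theorems describe the tradeoff between savings and battery investment. Take unit rates, $N\ge4$ and a target loss $\varepsilon_0<1/15$. To secure a fraction $1-\varepsilon_0$ of the savings on every instance, a capacity of $\sqrt N/(15\varepsilon_0)$ per battery is necessary. A capacity of

$$
\max\big\{10\sqrt N\ln(N+1)/\varepsilon_0,\ \ 5(N+1)\sqrt{\ln(N+1)}\big\}
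$$

is sufficient.

### 4.3 Examples

Take $N=1$ and $c=d=1$. In each slot the algorithm of [1] minimizes $Xx+VC$ over $\mathcal A(\omega)$, where $X=E-V\theta^{\max}-1$. Its largest permitted parameter is $V=(B-2)/(\theta^{\max}-\theta^{\min})$. We use this value.

**An expensive generator.** Let $\rho=0$, let the grid always be available, and let $S=W$ be uniform on $\{1,2\}$. Then $y^0-y^{\rm rel}=\frac12$. Let $B\ge3$ be an integer, and install a generator with $\alpha=0$ and slope $H>2B-3$. It is never worth running, but it forces $V<\frac12$.

The coefficient of $x$ in the objective is $E-(B-1)+V(S-1)$. From a half-integer initial level, its sign never depends on the price. The long-run saving of that algorithm is therefore zero, and $\Gamma\to\infty$ as $H\to\infty$. Algorithm 1 obtains at least a fraction $1-1/B-(2/B)^{3/2}$ of the savings for every $H$.

**A fixed running cost.** Consider an outage slot with load $1$, no wind and an empty battery. Let the generator have output range $[0,2]$, a nonnegative slope and intercept $\alpha$. Discharging one unit has objective value $|X|+V\rho$. Any decision that runs the generator has value at least $-|X|+V\alpha$.

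Neither $X$ nor $V$ depends on $\alpha$. When $\alpha>\rho+2|X|/V$, the algorithm of [1] therefore discharges the empty battery. Its theorem needs an extra condition, such as the one in part 2 of Corollary 1. Theorem 1 does not.

## 5 Summary

For i.i.d. states and under (A1)–(A3), we bounded the cost of finite storage by a fraction of the savings from storage. The fraction does not depend on prices, generator costs or outage probabilities. Its leading constant is optimal for one battery. For $N$ batteries satisfying (9), it is optimal up to a logarithmic factor.

The guarantees concern long-run averages, and each slot requires more computation than in [1]. Three questions remain open: whether the logarithm is necessary, whether the $\sqrt N$ rate persists for capacities below (9), and how to treat outages that are correlated over time.
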